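# The Complexity of Merging Knowledge Bases by Renaming

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge bases that disagree on the names of their variables can be merged by changing as few names as possible, so that the result entails a formula $A$ and is consistent with a formula $B$. Liberatore proved that inference from this operator is $\Pi^p_2$-hard and in $\Delta^p_3[\log n]$. We prove that it is $\Delta^p_3[\log n]$-complete. It remains so when the knowledge bases are written in any finite Boolean constraint language containing a relation that is neither empty nor full. If $A$ is in conjunctive normal form, these languages obey a dichotomy: inference is $\Delta^p_2[\log n]$-complete for the Horn, dual Horn, Krom and affine ones, and $\Delta^p_3[\log n]$-complete for all others. We also consider Liberatore's second operator, which takes the similarity of the renamed bases into account. With his linear measure of similarity, counted over a fixed alphabet, inference is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete.

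## 1 Introduction

Belief change is traditionally guided by the requirement that information be altered as little as possible [1]. What is to be kept small depends on what is thought to have gone wrong. Liberatore [13] considered sources that are right about the facts but wrong about their names. His *Renaming Merging with Equal Likeliness* operator, RMEL, renames variables in two knowledge bases so that their conjunction entails an upper bound $A$ and is consistent with a lower bound $B$. It then disjoins the outcomes that use the fewest name changes.

**Example 1.** A caretaker notes that the motor is running: $K_1=m$. A plumber knows that the tank fills when the pump runs: $K_2=p\to f$. We can see that the tank is filling, so we set $A=f$ and $B=\top$. The natural explanation is that the motor and the pump are one device. It takes one name change: either $m$ becomes $p$ in $K_1$, or $p$ becomes $m$ in $K_2$.

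A third repair has the same cost: $m$ becomes $f$ in $K_1$. The operator cannot be told that some names are beyond doubt, so it accepts this shortcut too.

The main theorem of [13] states that inference from RMEL is $\Pi^p_2$-hard and belongs to $\Theta^p_3=\Delta^p_3[\log n]$. This leaves open whether renaming is harder than the many revision operators that are $\Pi^p_2$-complete [5]. Changes of vocabulary also underlie consistency-based belief change [4] and ontology reinterpretation [7], but we know of no work that narrows this gap.

The closest results concern abduction. Eiter and Gottlob [6] proved that deciding whether a hypothesis belongs to an explanation of minimum size is $\Theta^p_3$-complete, and $\Theta^p_2$-complete for Horn theories. Cardinality minimization was later studied for Krom formulae [3], and reasoning about minimum models was classified over all finite Boolean constraint languages [2]. An abduction problem, however, specifies which variables may be assumed. In renaming, every variable may be moved to any name, including the auxiliary variables of a reduction. A hardness proof must control all shortcuts like that of Example 1.

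We prove the following results.

- Inference from RMEL is $\Theta^p_3$-complete. Hardness holds when $K_2=B=\top$, the query is a variable, and either $K_1$ is a conjunction of variables or $A$ is a variable (Theorem 1).
- Restricting the knowledge bases to a finite constraint language does not lower the complexity, provided some relation is neither empty nor full (Theorem 2). If $A$ is also in conjunctive normal form (CNF), the problem is $\Theta^p_2$-complete for Horn, dual Horn, Krom and affine languages, and $\Theta^p_3$-complete otherwise (Theorem 3).
- If the language is finite and $A$ and $B$ have a bounded number of variables, a constant number of $\Sigma^p_2$ queries suffices (Theorem 4).
- Inference from the operator of [13] that also weighs similarity is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete, for the linear measure of similarity over a fixed alphabet (Theorem 5).

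## 2 The Renaming Merging Operator

Let $K_1,K_2,A,B$ be propositional formulae, and let $V$ be the set of variables occurring in them. Let $V'=\{v'\mid v\in V\}$ be a set of new variables.

**Definition 1.** A *renaming* is a map $\sigma$ on $V$ with $\sigma(v)\in V\cup\{v'\}$ for every $v$. If $\sigma(v)\ne v$, then $v$ is *moved* and $\sigma(v)$ is a *target*. The *size* $|\sigma|$ is the number of moved variables.

These are the permitted inverse transformations of [13]. Size counts name changes, as in the complexity proof given there. We write $K\sigma$ for the result of simultaneously replacing each $v$ by $\sigma(v)$. An interpretation $M$ of $V\cup V'$ satisfies $K\sigma$ if and only if $M\circ\sigma$ satisfies $K$.

**Definition 2.** For a pair of renamings $\pi=(\sigma_1,\sigma_2)$, let $|\pi|=|\sigma_1|+|\sigma_2|$ and $K^\pi=K_1\sigma_1\wedge K_2\sigma_2$. The pair is *admissible* if $K^\pi\models A$ and $K^\pi\wedge B$ is satisfiable. It is *optimal* if it has minimum size among the admissible pairs. The result of merging is
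$$K_1*^{A,B}_{RMEL}K_2=\bigvee_{\pi\text{ optimal}}K^\pi .$$

The *inference problem* asks whether this result entails a given formula $Q$, that is, whether $K^\pi\models Q$ for every optimal $\pi$. When $K_2=\top$, the second renaming of an optimal pair is the identity, and we speak only of the first.

The class $\Theta^p_{k+1}=\Delta^p_{k+1}[\log n]$ consists of the problems decidable in polynomial time with logarithmically many queries to a $\Sigma^p_k$ oracle. Hardness is under polynomial-time many-one reductions.

To keep shortcuts away from part of a formula, we make many copies of it. The idea comes from the proof in [13], and we need it in the following form.

**Lemma 1.** *Let $P_1,\dots,P_N\subseteq V$ be pairwise disjoint, with $N>2|\sigma|$. Then some $P_j$ is untouched: it contains no moved variable and no target. Changing an interpretation $M$ on an untouched set changes $M\circ\sigma$ in the same way on that set, and nowhere else.*

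*Proof.* At most $2|\sigma|$ variables are moved or are targets. If $P_j$ contains none of them, then $\sigma(v)=v$ for $v\in P_j$, and $\sigma(v)\notin P_j$ for $v\notin P_j$. ∎

## 3 Minimum Solutions

All our reductions to RMEL start from one problem. Given a formula $F(X,Y)$ and $S\subseteq X$, let $F(S,Y)$ be obtained by setting $S$ to true and $X\setminus S$ to false. We call $S$ a *solution* if $F(S,Y)$ is valid, and a *minimum solution* if no solution has fewer elements. The formula is *positive in $X$* if it is in negation normal form and no variable of $X$ is negated. In that case supersets of solutions are solutions.

The next lemma is a monotone counterpart of the abduction results in [6]. Its first step is the characterization of $\Theta^p_{k+1}$ by counting and comparison due to Lukasiewicz and Malizia [14], which we prove in the form needed. Its second step uses the standard encoding of truth values by pairs of variables, familiar from abduction and shortest implicants [6, 20].

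**Lemma 2.** *Let $k\in\{1,2\}$ and $L\in\Theta^p_{k+1}$. From a string $w$ one can compute in polynomial time a formula $F(X,Y)$, positive in $X$, and variables $g,h\in X$, such that $X$ is a solution and:*

1. *if $w\in L$, every minimum solution contains $g$ and omits $h$;*
2. *if $w\notin L$, some minimum solution contains $h$ and omits $g$.*

*If $k=1$, then $Y$ is empty and $F$ is a CNF with at most eight literals per clause.*

*Proof.* Take a machine for $L$ that obeys its time and query bounds whatever answers it receives. By trying all answer sequences, list the polynomially many queries it can ask on $w$. Let there be $m$ of them, of which $p$ have answer yes. For $0\le i\le m$, consider two statements about the listed queries:

- $\Psi_i$: there is a set $J$ of yes-queries with $|J|>i$.
- $\Phi_i$: either $\Psi_i$ holds, or there is a set $J$ of yes-queries with $|J|=i$ such that the machine accepts when exactly the queries in $J$ are answered yes.

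Both are $\Sigma^p_k$ statements. Both are true for $i<p$ and false for $i>p$. The statement $\Psi_p$ is false. The statement $\Phi_p$ is true exactly when $w\in L$, because its set $J$ must consist of all the yes-queries. Thus $p$ of the $\Psi_i$ are true. The number of true $\Phi_i$ is $p+1$ if $w\in L$, and $p$ otherwise.

Translate each statement into a quantified formula $\exists U\,\forall Z.\varphi$, with $\varphi$ in negation normal form. For $k=1$, take $Z$ empty and $\varphi$ a nonempty 3CNF. Use disjoint variables for different statements, and pad all the sets $U$ to one size $\nu$. For each statement, introduce new variables $e$ and $\bar u$ for $u\in U$. Let $\varphi^+$ be $\varphi$ with each $\neg u$, $u\in U$, replaced by $\bar u$, and form
$$\bigwedge_{u\in U}(u\vee\bar u)\ \wedge\ (e\vee\varphi^+).\tag{1}$$
The variables $u,\bar u,e$ go into $X$, and those of $Z$ go into $Y$.

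A solution of (1) has at least $\nu$ elements. One with exactly $\nu$ elements omits $e$ and encodes an assignment to $U$ that makes $\varphi$ valid. Conversely, every such assignment gives a solution of size $\nu$. The set $U\cup\{e\}$ is always a solution. So the minimum size is $\nu$ if the statement is true, and $\nu+1$ otherwise.

Let $F_\Phi$ be the conjunction of the formulae (1) for the $\Phi_i$, and $F_\Psi$ that for the $\Psi_i$. In each, the minimum size of a solution is $(m+1)(\nu+1)$ minus the number of true statements. Put
$$F=(g\wedge F_\Phi)\vee(h\wedge F_\Psi),$$
with $g,h$ new members of $X$. The disjuncts share no variable, so $F(S,Y)$ is valid exactly when one of them is valid under $S$. A minimum solution of $F$ is therefore a minimum solution of one disjunct, and contains no variable of the other. If $w\in L$, the first disjunct has strictly smaller minimum solutions. Otherwise the two are tied. This gives 1 and 2.

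For $k=1$, distribution turns (1) into clauses with at most four literals, and then $F$ into polynomially many clauses with at most eight. ∎

Whenever we use this lemma, $n=|X|$, and $c\le n$ is the size of a minimum solution. The sets $Y_1,Y_2,\dots$ are disjoint copies of $Y$.

## 4 Complexity Results

We now determine the complexity of inference. Either the upper bound or a single knowledge base can carry all of the difficulty.

**Theorem 1.** *Deciding $K_1*^{A,B}_{RMEL}K_2\models Q$ is $\Theta^p_3$-complete. Hardness holds when $K_2=B=\top$, $Q$ is a variable and an admissible pair exists, under either one of the following further restrictions:*

*(a) $K_1$ is a conjunction of variables;*

*(b) $A$ is a variable.*

*Proof.* Membership: we recall the argument of [13]. The existence of an admissible pair of size at most $i$ is a $\Sigma^p_2$ question. Binary search over $0\le i\le2|V|$ finds the optimal size, or finds that no pair is admissible, in which case $Q$ is entailed. One more query asks for an admissible pair of that size with $K^\pi\not\models Q$.

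Hardness under (a): apply Lemma 2 with $k=2$. With new variables $z_x$, let
$$K_1=\bigwedge_{x\in X}z_x,\qquad A=\bigwedge_{j=1}^{2n+1}F(X,Y_j),\qquad Q=g.$$

For a solution $S$, let $\sigma_S$ send $z_x$ to $x$ for each $x\in S$, and move nothing else. The formula $K_1\sigma_S$ is satisfiable, and entails $A$ because $F$ is positive in $X$. Hence $\sigma_S$ is admissible, and the optimal size is at most $c$.

Let $\sigma$ be admissible with $|\sigma|\le c$. Let $S$ be the set of variables of $X$ occurring in $K_1\sigma$. They are all targets, so $|S|\le|\sigma|$. By Lemma 1 some $Y_j$ is untouched, so none of its variables occurs in $K_1\sigma$. Make $X\setminus S$ false, give $Y_j$ arbitrary values, and make all other variables true. This satisfies $K_1\sigma$, and therefore $A$. So $S$ is a solution, and $|S|=|\sigma|=c$.

The optimal size is thus $c$. If $w\in L$, the set $S$ of every optimal $\sigma$ contains $g$, so $K_1\sigma\models g$. If $w\notin L$, take a minimum solution $S$ that omits $g$. Then $\sigma_S$ is optimal and $K_1\sigma_S\not\models g$.

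Hardness under (b): start from the same $F$, and let $F(\neg X,Y_j)$ be its $j$-th copy with every variable of $X$ negated. With new variables $a$ and $q$, let $A=a$, $Q=q$ and
$$K_1=\bigl(a\wedge(\neg g\vee q)\bigr)\ \vee\ \Bigl(\neg a\wedge\neg\bigwedge_{j=1}^{2n+1}F(\neg X,Y_j)\Bigr).$$

For a solution $S$, now let $\sigma_S$ send every $x\in S$ to $a$. When $a$ is false, $\neg\sigma_S(x)$ is true for all $x\in S$, so all copies of $F$ are true. Therefore
$$K_1\sigma_S\equiv a\wedge(\neg\sigma_S(g)\vee q).$$
So $\sigma_S$ is admissible, and $K_1\sigma_S\models q$ exactly when $g\in S$. It remains to show that every admissible $\sigma$ with $|\sigma|\le c$ equals $\sigma_S$ for a minimum solution $S$.

Put $b=\sigma(a)$ and $S=\{x\in X\mid\sigma(x)\in\{a,b\}\}$. Take an untouched $Y_j$; it contains neither $a$ nor $b$. Make $a$ and $b$ false, give $Y_j$ arbitrary values, and make all other variables true. This interpretation falsifies $A$, and therefore $K_1\sigma$. Since $\sigma(a)$ is false, the renamed $j$-th copy of $F$ must be true. For $x\in X$, the variable $\sigma(x)$ is false exactly when $x\in S$. Hence $S$ is a solution and $|S|\ge c$.

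Suppose $b\ne a$. Then $a$ and all of $S\setminus\{b\}$ are moved. These are at least $c$ variables, so $q$ is not moved. The interpretation in which only $a$ is false makes $\sigma(a)$ and $\sigma(q)$ true. It satisfies $K_1\sigma$ but not $A$, a contradiction.

So $b=a$, and all of $S$ is moved to $a$. From $|\sigma|\le c\le|S|$ we get $\sigma=\sigma_S$ and $|S|=c$. ∎

In part (a), each $\sigma_S$ sends distinct variables to distinct names that do not occur in $K_1$. That part therefore also holds if a renaming may not identify two variables of a knowledge base, or may not use a name already occurring in it.

## 5 Restricted Knowledge Bases

A *constraint language* $\Gamma$ is a finite set of Boolean relations. A *$\Gamma$-formula* is a conjunction of atoms $R(v_1,\dots,v_r)$, where $R\in\Gamma$ and the variables need not be distinct. The empty conjunction is $\top$. Renaming a $\Gamma$-formula yields a $\Gamma$-formula.

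We call $\Gamma$ *nontrivial* if one of its relations is neither empty nor full. Otherwise every $\Gamma$-formula is equivalent to $\top$ or $\bot$. We call $\Gamma$ *Schaefer* if its relations are all Horn, all dual Horn, all Krom (definable in 2CNF), or all affine. For these languages, satisfiability of a $\Gamma$-formula together with a set of literals is decidable in polynomial time [17].

**Theorem 2.** *Let $\Gamma$ be nontrivial. RMEL inference with $\Gamma$-formulae $K_1,K_2$ is $\Theta^p_3$-complete. It is $\Theta^p_2$-hard when $A$ is required to be in CNF. Both lower bounds hold with $K_2=B=\top$.*

*Proof.* Membership follows from Theorem 1.

Hardness: we first find a satisfiable $\Gamma$-formula $C$ that entails one of
$$z_1,\qquad\neg z_1,\qquad z_1\leftrightarrow z_2,\qquad z_1\oplus z_2 .$$
Take $R\in\Gamma$ neither empty nor full. For a tuple $\tau$, let $R_\tau(z_1,z_2)$ be the atom with $z_1$ in the positions where $\tau$ is 1, and $z_2$ elsewhere.

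- If $R$ contains exactly one constant tuple, $R(z_1,\dots,z_1)$ is equivalent to $z_1$ or to $\neg z_1$.
- If it contains both, take $\tau\notin R$. Then $R_\tau(z_1,z_2)\wedge R_\tau(z_2,z_1)$ is equivalent to $z_1\leftrightarrow z_2$.
- If it contains neither, take $\tau\in R$. Then $R_\tau(z_1,z_2)$ is equivalent to $z_1\oplus z_2$ or to $z_1\wedge\neg z_2$.

Call the entailed formula $T(\mathbf z)$, and let $d\in\{1,2\}$ be its number of variables. Flipping any one of these variables flips the value of $T$.

Apply Lemma 2 with either value of $k$. For each $x\in X$, take a copy $C_x$ of $C$ on its own new variables, entailing $T(\mathbf z_x)$. Take also a tuple $\mathbf u_x$ of $d$ further new variables. Let
$$K_1=\bigwedge_{x\in X}C_x,\qquad A=\bigwedge_{j=1}^{4n+1}F\bigl((T(\mathbf u_x))_{x\in X},\,Y_j\bigr),\qquad Q=T(\mathbf u_g).$$
For $k=1$, each clause of $F$ becomes a formula on at most sixteen variables, so $A$ can be written in CNF in polynomial time.

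For a solution $S$, let $\sigma_S$ send $\mathbf z_x$ to $\mathbf u_x$ for each $x\in S$. The formula $K_1\sigma_S$ is satisfiable and entails $T(\mathbf u_x)$ for all $x\in S$. So $\sigma_S$ is admissible, and has size $d|S|$.

Let $\sigma$ be admissible with $|\sigma|\le dc$. Let $S$ be the set of $x$ such that every variable of $\mathbf u_x$ occurs in $K_1\sigma$. These variables are targets, so $d|S|\le|\sigma|$. Since $|\sigma|\le2n$, some $Y_j$ is untouched and does not occur in $K_1\sigma$.

Take any model $M$ of $K_1\sigma$, and put $S_M=\{x\in S\mid M\models T(\mathbf u_x)\}$. For each $x\notin S$, we can make $T(\mathbf u_x)$ false by choosing the value of a variable absent from $K_1\sigma$. We can also give $Y_j$ arbitrary values. The resulting interpretation still satisfies $K_1\sigma$, hence $A$. So $S_M$ is a solution, and
$$c\le|S_M|\le|S|\le|\sigma|/d\le c .$$
It follows that the optimal size is $dc$, that $S$ is a minimum solution, and that $S_M=S$ for every model $M$.

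If $w\in L$, then $g\in S$, so $K_1\sigma\models Q$. If $w\notin L$, take a minimum solution $S$ omitting $g$. Then $\sigma_S$ is optimal, and $K_1\sigma_S$ is satisfiable and mentions no variable of $\mathbf u_g$. It does not entail $Q$. ∎

When $A$ is in CNF, the formula $F$ can no longer be placed in it for $k=2$. We move it into the knowledge base, using two classical facts. A *polymorphism* of $\Gamma$ is a Boolean operation that, applied coordinatewise, preserves every relation of $\Gamma$.

- If $\Gamma$ is not Schaefer, each of its polymorphisms is a constant, a projection or a negated projection (Post [16]).
- A relation preserved by all polymorphisms of $\Gamma$ is definable by an existentially quantified conjunction of $\Gamma$-atoms and equalities (Geiger [9]).

Hence a language that is not Schaefer defines every relation that contains both constant tuples and is closed under complementing tuples. As usual in this setting, two variables $t$ and $f$ will stand for the truth constants. The quantified variables of the definitions become ordinary variables of $K_1$, so the proof must allow for their being renamed.

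**Theorem 3.** *Let $\Gamma$ be nontrivial. RMEL inference with $\Gamma$-formulae $K_1,K_2$ and with $A$ in CNF is $\Theta^p_2$-complete if $\Gamma$ is Schaefer, and $\Theta^p_3$-complete otherwise. In the second case, hardness holds with $K_2=\top$, $A$ in 3CNF, $B$ a conjunction of literals and $Q$ a clause.*

*Proof.* Membership: if $\Gamma$ is Schaefer, $K^\pi\models A$ can be checked clause by clause in polynomial time. All queries in the algorithm of Theorem 1 are then in NP. Together with Theorem 2, this settles the Schaefer case. Otherwise membership follows from Theorem 1.

Hardness: assume that $\Gamma$ is not Schaefer. For a clause $C$ on one to three distinct variables $\mathbf v$, let the relation $R_C(t,f,\mathbf v)$ consist of:

- all tuples with $t=f$;
- the tuples with $(t,f)=(1,0)$ that satisfy $C$;
- the complements of the latter tuples.

By the facts above, $R_C$ is definable from $\Gamma$ and equality. No two of its coordinates agree in all tuples, so no chain of equalities in the definition joins two distinct free variables. The equalities can therefore be eliminated by substitution. Only finitely many such definitions are needed.

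For a 3CNF $E$, let $\widehat E$ be the $\Gamma$-formula obtained by conjoining these definitions for its clauses, with new auxiliary variables for each clause and the quantifiers dropped.

Apply Lemma 2 with $k=2$. By introducing variables for subformulae, compute a 3CNF $E(X,a,Z)$ such that
$$\exists Z.E\ \equiv\ a\vee\exists Y.\neg F(X,Y).$$
Take copies $\widehat E_1,\dots,\widehat E_{2n+1}$ of $\widehat E$ that share only $t$, $f$ and $X$. Let $P_j$ be the set of the other variables of $\widehat E_j$, including its copy $a_j$ of $a$. An assignment to $t,f,X,a_j$ extends to a model of $\widehat E_j$:

(i) always, if $t=f$;

(ii) whenever $a_j$ is false, if $(t,f)=(0,1)$;

(iii) exactly when $a_j$ is true or the true variables of $X$ do not form a solution, if $(t,f)=(1,0)$.

Let $D$ be the clause $\neg q\vee h$, with $q$ new, and define
$$K_1=\widehat D\wedge\bigwedge_j\widehat E_j,\qquad A=\bigwedge_j(\neg t\vee f\vee a_j),$$
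$$B=t\wedge\neg f\wedge\bigwedge_{x\in X}\neg x,\qquad Q=\neg t\vee f\vee\neg q\vee h .$$
Note that $\widehat D\models Q$.

For a solution $S$, let $\sigma_S$ send every $x\in S$ to $t$. By (iii) and positivity, $K_1\sigma_S\models A$. Now make $t$ and all $a_j$ true, and make $f$, $q$ and all of $X$ false. This extends to a model of $K_1\sigma_S\wedge B$, so $\sigma_S$ is admissible. If $h\in S$, the same assignment with $q$ true also extends to a model, because $\sigma_S(h)=t$. In that case $K_1\sigma_S\not\models Q$.

Let $\sigma$ be admissible with $|\sigma|\le c$. Take a model $M$ of $K_1\sigma\wedge B$ and an untouched $P_j$. Consider the values that $M\circ\sigma$ gives to $t,f,X$. Suppose they extended to a model of $\widehat E_j$ with $a_j$ false. By Lemma 1, changing $M$ on $P_j$ accordingly would give a model of $K_1\sigma\wedge t\wedge\neg f\wedge\neg a_j$. This contradicts $K_1\sigma\models A$.

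By (i) and (ii), $M\circ\sigma$ therefore gives $(t,f)$ the values $(1,0)$. By (iii),
$$S=\{x\in X\mid M(\sigma(x))=1\}$$
is a solution. Every $x\in S$ is moved, since $M\models B$ makes $x$ false. As $|\sigma|\le c$, the set $S$ is a minimum solution and is exactly the set of moved variables. The optimal size is thus $c$.

If $w\in L$, then $h\notin S$. No variable of $\widehat D$ is moved, so $K_1\sigma\models Q$. If $w\notin L$, some minimum solution $S$ contains $h$. Then $\sigma_S$ is optimal and $K_1\sigma_S\not\models Q$. ∎

The upper bound $A$ grows with the input in Theorems 2 and 3, while both bounds are fixed in Theorem 1(b). Over a finite language, fixing both bounds does lower the complexity, unless the polynomial hierarchy collapses.

**Theorem 4.** *Fix a constraint language $\Gamma$ and an integer $\ell$. Suppose that $K_1,K_2$ are $\Gamma$-formulae and that $A$ and $B$ together have at most $\ell$ variables. Then RMEL inference is decidable in polynomial time with a constant number of $\Sigma^p_2$ queries. It is not $\Theta^p_3$-hard unless the polynomial hierarchy collapses.*

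*Proof.* Let $U$ be the set of variables of $A$ and $B$, let $r$ bound the arities in $\Gamma$, and put $\lambda=2^{\ell+2}$. If $|V|\le\ell+1$, there are boundedly many pairs, and each can be examined with three NP queries. Assume $|V|\ge\ell+2$.

Call a pair $\pi$ *simple* if $K^\pi\wedge B$ is satisfiable and some set of at most $\lambda$ atoms of $K^\pi$ entails $A$. Simple pairs are admissible. Being simple is an NP property, as the entailment involves boundedly many variables. We claim that for each admissible $\pi=(\sigma_1,\sigma_2)$ there is a simple pair of size at most $|\pi|+d$, where $d=2+r\lambda$.

Let $M\models K^\pi\wedge B$. We first arrange that $M$ is not constant on $V$. If it is constant, choose distinct $v,v^*\in V\setminus U$, and in both renamings replace each value $v$ by $v^*$. This adds at most two moves. The new conjunction is the old one with $v$ replaced by $v^*$, so it entails $A$ and is satisfied by $M$. Neither it nor $B$ contains $v$, so we may flip $M(v)$.

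Now choose $v_0,v_1\in V$ with $M(v_0)=0$ and $M(v_1)=1$. Let $\rho$ fix $U\cup\{v_0,v_1\}$ and send every other variable $z$ to $v_{M(z)}$. Substitution preserves entailment, so $K^\pi\rho\models A\rho=A$. The formula $K^\pi\rho$ has at most $\ell+2$ variables. Selecting one false atom for each assignment that falsifies it gives at most $\lambda$ atoms whose conjunction is equivalent to it.

Each selected atom comes from an atom of some $K_i$. For every variable $z$ of that atom, replace $\sigma_i(z)$ by $\rho(\sigma_i(z))\in V$. This adds at most $r\lambda$ moves. It leaves $M\circ\sigma_i$ unchanged, so consistency with $B$ is kept. The new conjunction contains the selected atoms, which proves the claim.

If no simple pair exists, no admissible pair exists and $Q$ is entailed. Otherwise let $s$ be the least size of a simple pair. The optimal size lies between $s-d$ and $s$. For $0\le i\le d$, ask whether there is an admissible pair of size $s-i$, and whether there is one with $K^\pi\not\models Q$. These are $\Sigma^p_2$ questions about the original instance, because a machine with an NP oracle can compute $s$ itself. Their answers decide inference.

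If the problem were $\Theta^p_3$-hard, the Boolean hierarchy over $\Sigma^p_2$ would collapse to a fixed level. By Kadin's theorem [11] (see also [10]), the polynomial hierarchy would then collapse. ∎

## 6 Selection by Similarity

The second operator of [13], the *Renaming Merging* operator RM, also compares the two renamed bases. Several measures of similarity are proposed there. We use the first, linear one:
$$\delta(K,K')=|Mod(K\leftrightarrow K')|-|Mod(K\oplus K')| .$$
The alphabet is left implicit in [13]. We count over $W=V\cup V'$ for all pairs, so that the counts are comparable. Any larger fixed alphabet gives the same operator.

**Definition 3.** Fix $\varepsilon\in\{1,-1\}$. The *rank* of $\pi=(\sigma_1,\sigma_2)$ is
$$|\pi|+\varepsilon\log_2\delta(K_1\sigma_1,K_2\sigma_2),$$
or $+\infty$ if $\delta\le0$. The formula $K_1*^{A,B}_{RM}K_2$ is the disjunction of $K^\pi$ over the admissible pairs of minimum rank.

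The formula printed in [13] has $\varepsilon=1$, while the accompanying preference for similar bases corresponds to $\varepsilon=-1$. We cover both. The convention for $\delta\le0$ plays no role in our lower bound, where $\delta$ is always positive.

The threshold problem for maximizing a model count is $\mathrm{NP}^{\mathrm{PP}}$-complete (see [15]). We need the corresponding statement about maximizers. It follows from Krentel's method [12] and Torán's characterization of $\mathrm{NP}^{\mathrm{PP}}$ by exact counting [19], and we include the argument for completeness. A GapP function is a difference of two $\#\mathrm P$ functions. This class contains the polynomial-time integer functions, and is closed under sums and products of polynomially many terms [8].

**Lemma 3.** *Let $L\in\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$. From $w$ one can compute in polynomial time a formula $F(X,Y)$ and $g\in X$ with the following property. For every $S\subseteq X$ that maximizes the number of models of $F(S,Y)$ over $Y$, we have $g\in S$ if and only if $w\in L$.*

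*Proof.* Let $O\in\mathrm{NP}^{\mathrm{PP}}$ be the oracle, which we may take to have both members and nonmembers. There is a GapP function $\gamma$ such that $z\in O$ exactly when $\gamma(z,y)=0$ for some $y$ of a prescribed polynomial length. Indeed, let $y$ list the nondeterministic choices of a computation for $O$, and claimed values for the counts that decide its PP queries. Let $\gamma$ be the sum of the squared errors of these claims, plus one if the computation rejects.

We may assume that the machine for $L$ asks exactly $m$ queries on $w$, and accepts exactly when the last answer is yes. Consider strings $x=(b_1,\dots,b_m,y_1,\dots,y_m)$, where the $b_i$ are bits and the $y_i$ are padded to a common length. Let $z_i$ be the query asked after the answers $b_1,\dots,b_{i-1}$, and put
$$\eta(x)=\sum_i2^{m-i}b_i-2^m\sum_i b_i\,\gamma(z_i,y_i)^2 .$$

If some $b_i=1$ has $\gamma(z_i,y_i)\ne0$, then $\eta(x)<0$. Otherwise $\eta(x)$ is the number with binary digits $b_1\cdots b_m$, and every claimed yes is correct. At its first difference from the true answer sequence, such a sequence must have 0 in place of 1. The true sequence can be supplied with witnesses. So every maximizer of $\eta$ carries the true answers.

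The function $\eta$ is in GapP, so $\eta+2^{p(|w|)}$ is in $\#\mathrm P$ for a suitable polynomial $p$. Apply the parsimonious Cook–Levin construction, leaving the bits of $x$ as the variables $X$. This gives a formula $F(X,Y)$ having $\eta(x)+2^{p(|w|)}$ models for each $x$. Let $g$ be the variable for $b_m$. ∎

**Theorem 5.** *For the operator of Definition 3, with either value of $\varepsilon$, deciding $K_1*^{A,B}_{RM}K_2\models Q$ is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Hardness holds with $K_2=B=\top$, $A$ a fixed clause of three literals, and $Q$ a clause.*

*Proof.* Membership: an $\mathrm{NP}^{\mathrm{PP}}$ machine can guess a pair, check admissibility and compute $\delta$. One query tells whether some admissible pair has $\delta>0$; if none does, all admissible pairs are tied. Among pairs with $\delta>0$, minimizing the rank means minimizing $2^{|\pi|}\delta$ if $\varepsilon=1$, and maximizing $2^{2|V|-|\pi|}\delta$ if $\varepsilon=-1$. These integers have polynomially many bits, so binary search finds the optimum. A last query asks for an admissible pair of minimum rank with $K^\pi\not\models Q$.

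Hardness: take $F$ and $g$ from Lemma 3, and let $n=|X|$. Let $F^*=F$ if $\varepsilon=1$, and $F^*=\neg F$ otherwise. With new variables $t,f,s,r,e,u_1,\dots,u_{n+2}$, define
$$G=\bigwedge_j u_j\ \wedge\ \bigl((r\wedge(g\leftrightarrow e))\vee(\neg r\wedge F^*)\bigr),$$
$$H=t\wedge\neg f\wedge\Bigl(\bigl(\neg s\wedge\bigwedge_{x\in X}\neg x\bigr)\vee(s\wedge G)\Bigr).$$
The instance has $K_2=B=\top$ and
$$K_1=\neg H,\qquad A=\neg t\vee f\vee s,\qquad Q=\neg t\vee f\vee\neg s\vee\neg r\vee\neg e\vee\bigvee_j\neg u_j .$$

Write $\mu(E)$ for the fraction of interpretations that satisfy $E$. For every renaming $\sigma$, the formula $H\sigma$ entails $\sigma(t)\wedge\neg\sigma(f)$, so $\mu(H\sigma)\le1/4$. Therefore
$$\delta(K_1\sigma,\top)=2^{|W|}\bigl(1-2\mu(H\sigma)\bigr)\in\bigl[2^{|W|-1},\,2^{|W|}\bigr].\tag{2}$$
Also, $K_1\sigma$ is always satisfiable. So $\sigma$ is admissible exactly when $t\wedge\neg f\wedge\neg s\models H\sigma$.

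For $S\subseteq X$, let $\sigma_S$ send $S$ to $s$ and $X\setminus S$ to $f$. It is admissible and has size $n$. We show that there are no other admissible renamings of size at most $n$.

Let $\sigma$ be one. At least two of the $u_j$ are not moved, so some unmoved $u_j$ differs from $\sigma(s)$. If $\sigma(s)\notin\{s,f\}$, the interpretation in which only $s,f,u_j$ are false satisfies $t\wedge\neg f\wedge\neg s$ and falsifies $H\sigma$. Hence $\sigma(s)\in\{s,f\}$. The interpretation in which only $s$ and $f$ are false must satisfy $H\sigma$, which forces $\sigma(x)\in\{s,f\}$ for every $x\in X$. This uses all $n$ moves, so $\sigma=\sigma_S$ for some $S$.

Let $G_S$ be $G$ with $S$ set to true and $X\setminus S$ to false. Then $H\sigma_S\equiv t\wedge\neg f\wedge(\neg s\vee G_S)$, and
$$\mu(H\sigma_S)=\frac18\left(1+2^{-(n+2)}\Bigl(\frac14+\frac12\,\mu\bigl(F^*(S,Y)\bigr)\Bigr)\right).\tag{3}$$
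This lies strictly between $0$ and $1/4$, so the similarity for $\sigma_S$ is in the interior of the interval (2). Its logarithm therefore differs by less than one from that of any other pair. Every pair of size at least $n+1$ thus has greater rank than every pair $(\sigma_S,\mathrm{id})$.

By (2) and (3), the rank of $(\sigma_S,\mathrm{id})$ strictly decreases as $\mu(F(S,Y))$ increases, for either value of $\varepsilon$. The selected pairs are therefore exactly those for which $S$ maximizes the model count of $F(S,Y)$.

Finally, $K_1\sigma_S\models Q$ means $\neg Q\models H\sigma_S$. In every model of $\neg Q$, the variables $t,s,r,e$ and all $u_j$ are true, and $f$ is false. There $H\sigma_S$ is true exactly when $g\in S$. By Lemma 3, the result of merging entails $Q$ exactly when $w\in L$. ∎

## 7 Conclusions

Of the two bounds on RMEL inference given in [13], the upper one is exact. Unless the polynomial hierarchy collapses, correcting names is harder than the revision operators at its second level. Over a nontrivial finite constraint language, restricting the knowledge bases alone does not help. With $A$ in CNF as well, the complexity falls to $\Theta^p_2$ for the Schaefer languages and stays at $\Theta^p_3$ for the others.

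The closing remarks of [13] suggest that little complexity was lost by analysing a simplified operator. For the linear measure of similarity, Theorem 5 indicates a large difference. The polynomial hierarchy is contained in $\mathrm{P}^{\mathrm{PP}}$ by Toda's theorem [18], so inference from this version of RM lies outside the hierarchy unless it collapses.

We have not classified the other measures of similarity in [13]. We also leave open whether the second case of Theorem 3 holds for every such language with $B=\top$.
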